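# Feasible Short-Step Interior-Point Methods without Deletion Must Add Ω(log²(1/ε)) Inequalities in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study interior-point methods for linear programming that start without the inequality constraints and add them selectively. We ask how many inequalities must be added under the best possible selection rule, if the method keeps all constraints satisfied, follows the unweighted central path of its current relaxation in the short-step neighborhood, and never deletes an inequality. To reduce the barrier parameter by a factor $\epsilon$ with any fixed, sufficiently large number $n$ of variables, the worst-case answer is $\Theta(\log^2(1/\epsilon))$. The lower bound is $\Omega(n\log^2(1/\epsilon))$, and the squared logarithm already occurs for a three-dimensional feasible set. The upper bound is $\mathcal O(n^3\log n\,\log^2(1/\epsilon))$ for any total number of inequalities; it counts additions but not the work of selecting them. If deletions are allowed, then $\mathcal O(n^3\log n\,\log(1/\epsilon))$ additions suffice.

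**Key Words:** Linear programming, interior-point algorithms, selective addition of inequalities, lower bounds.

## 1 Introduction

This paper concerns linear programming (LP) problems of the form

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad Px\ge q,\quad x\ge0, \tag{1}$$

with $n$ variables and a possibly much larger number $\ell$ of inequalities $Px\ge q$. Engau and Anjos [6, 7] solve (1) by an interior-point method (IPM) that initially omits these inequalities. It follows the central path of the current relaxation, adds an inequality shortly before it would be violated, and keeps that inequality from then on. Their iteration bound depends on the number $l$ of added inequalities. The bound for the earlier build-up method of den Hertog, Roos and Terlaky [4] likewise depends on the final size of the relaxation.

It is therefore natural to ask how small $l$ can be made by a better selection rule. At most $n$ inequalities are needed to certify optimality. However, a feasible method must also keep the central path of its relaxation from leaving the feasible set, and every inequality added for this purpose goes on influencing that path. We show that this influence can force more and more additions, even if the rule knows the whole problem in advance, and we determine the resulting dependence on the accuracy.

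The closest upper bounds come from cutting-plane methods, which are surveyed in [10]. For logarithmic barrier methods that keep all cuts, the published bounds known to us that are independent of $\ell$ are at best polynomial in $1/\epsilon$ [8, 11]. Atkinson and Vaidya [2] obtain a squared logarithm for convex feasibility by deleting cuts, and Vaidya [13] obtains a single logarithm with volumetric centers. These methods query infeasible points. Lee and Sidford [9] limit the influence of redundant inequalities by reweighting them.

The known lower bounds for path-following concern a fixed system of constraints [1, 5]. In particular, we borrow from Deza, Nematollahi and Terlaky [5] the idea that redundant constraints can press the central path against the boundary. In our setting the method chooses its own system, so the problem must make it collect these constraints itself. We are not aware of an earlier lower bound of this kind.

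The paper is organized as follows. The rest of this introduction states the model and main result and explains the underlying example. Section 2 collects preliminaries and compares consecutive iterates. Sections 3 and 4 prove the lower and upper bounds, and Section 5 concludes.

### 1.1 Outline of Model and Main Result

Let $B$ index the $n$ sign constraints and $I$ the $\ell$ inequalities. We write $r_i(x)$ for the residual of constraint $i\in B\cup I$, $K$ for the feasible set of (1), and $e$ for the vector of ones.

**Definition 1** *A* state *is a triple $(W,\mu,x)$ with $W\subseteq I$, $\mu>0$ and $x\in K$ such that $r_i(x)>0$ for all $i\in B\cup W$ and, for some vectors $y$ and $w$,*

$$c=A^Ty+\mu\sum_{i\in B\cup W}w_i\frac{\nabla r_i}{r_i(x)},\qquad \|w-e\|_2\le\frac12. \tag{2}$$

The numbers $\mu w_i/r_i(x)$ are dual variables for the relaxation with inequalities $W$. Hence, (2) holds at every primal-dual feasible point of that relaxation in the usual short-step neighborhood $\mathcal N_2(1/2)$. We call the constraints in $B\cup W$ *present*.

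**Assumption 1** *An initial state $(\emptyset,\mu^1,x^1)$ with $Px^1>q$ is given.*

**Definition 2** *An* $\epsilon$-run *is a finite sequence of states that starts at the initial state, ends with $\mu\le\epsilon\mu^1$, and in which consecutive states $(W,\mu,x)$ and $(W',\mu',x')$ satisfy*

$$\Big(1-\frac1{2\sqrt{n+|W|}}\Big)\mu\le\mu'\le\mu. \tag{3}$$

*Its number of* additions *is the sum of $|W'\setminus W|$ over all steps. It is* deletion-free *if always $W\subseteq W'$.*

There is no restriction on how inequalities are chosen, how many are added at once, or what is computed between two states. Section 2.1 explains why predictor steps of any length within the neighborhood, and in particular the algorithm in [6], are covered.

**Theorem 1** *There are absolute positive constants $n_0,\epsilon_0,c_0,C_0$ with the following properties.*

(a) *For all $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, there is a problem (1) with $n$ variables and rational data that satisfies Assumption 1 and on which every deletion-free $\epsilon$-run makes at least $c_0\,n\log^2(1/\epsilon)$ additions. For $n=n_0$, its feasible set has dimension three.*

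(b) *For all $n\ge2$ and $0<\epsilon\le1/2$, every problem (1) that satisfies Assumption 1 has a deletion-free $\epsilon$-run with at most $C_0\,n^3\log n\,\log^2(1/\epsilon)$ additions.*

(c) *Under the conditions in (b), if deletions are allowed, there is an $\epsilon$-run with at most $C_0\,n^3\log n\,\log(1/\epsilon)$ additions.*

Theorem 2 below also gives a lower bound of $\Omega(\log^2(1/\epsilon))$ on the number of predictor steps of the deletion-free methods described in Section 2.1.

### 1.2 An Example

We first describe the mechanism behind the lower bound informally. Consider minimizing $v$ over points $(a,u,v)$ with $a\ge0$, subject to inequalities of the two types

$$f_t:=t^2-2ta+u\ge0,\qquad g_t:=t^2a-2tu+v\ge0. \tag{4}$$

These are tangent to the convex constraints $a^2\le u$ and $u^2\le av$, both of which are tight along the curve $(\theta,\theta^2,\theta^3)$. Suppose that the iterates move along this curve toward the origin.

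An inequality $g_t\ge0$ is useful while $\theta\approx t$. Once $\theta\ll t$, we have $g_t\approx t^2a$, so that its barrier term acts like $-\log a$. If $M$ such old inequalities are present, they push $a$ upward with weight $M$. The inequalities $f_t\ge0$ transmit this force to $u$, and the iterate is pressed to within relative distance $1/M$ of the present inequalities $g_t\ge0$.

Two tangents with relative spacing $\Delta$ meet at relative distance about $\Delta^2$ outside the curved constraint. Feasibility thus requires $\Delta\lesssim M^{-1/2}$, and each halving of $\theta$ needs about $\sqrt M$ new inequalities. These soon become old themselves. After $k$ halvings, $M$ is of order $k^2$.

## 2 Preliminaries and New Results

If $(W,\mu,x)$ is a state and $Az=b$, then (2) gives

$$c^T(z-x)=\mu\sum_{i\in B\cup W}w_i\Big(\frac{r_i(z)}{r_i(x)}-1\Big). \tag{5}$$

All weights $w_i$ lie in $[1/2,3/2]$, so

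$$c^T(x-z)\le\tfrac32(n+\ell)\mu\quad\text{for all } z\in K. \tag{6}$$

We use two standard results. By Helly's theorem, a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. Second, let $\Phi$ be a linear function plus a logarithmic barrier, with minimizer $x$ and positive definite Hessian $H$ at $x$. Writing $\|z\|_H=(z^THz)^{1/2}$, we have [12, Theorem 4.1.7]

$$\Phi(x+z)\ge\Phi(x)+\|z\|_H-\log(1+\|z\|_H). \tag{7}$$

### 2.1 Predictor and Corrector Steps

A *predictor step* is a line segment of states with fixed $W$ and nonincreasing $\mu$. A *correction* passes from one state to another with the same $\mu$ and without deletions. An *$\epsilon$-trajectory* is a finite sequence of such moves from the initial state to a state with $\mu\le\epsilon\mu^1$.

Subdividing the predictor steps finely enough turns any $\epsilon$-trajectory into a deletion-free $\epsilon$-run with the same additions. Any prescribed finite set of points on the predictor steps can be included in this run.

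The algorithm in [6] produces such a trajectory. Its predictor steps stay in $\mathcal N_2(1/2)$ and satisfy all inequalities. Its centering steps and its completed top-level calls to the augmentation routine preserve $\mu$ and end at primal-dual feasible points of $\mathcal N_2(1/2)$ that satisfy all inequalities [6, Theorem 3].

### 2.2 Comparing Consecutive States

The next lemma shows that the old residuals can decrease substantially only if the residuals of many newly added inequalities increase. We write $z_+=\max\{z,0\}$.

**Lemma 2.1** *Let $(W,\mu,x)$ and $(W',\mu',x')$ be consecutive states of a deletion-free run. Then*

$$\sum_{i\in B\cup W}\Big(1-\frac{r_i(x')}{r_i(x)}\Big)_+^2\le72+24R,\qquad\text{where } R=\sum_{i\in W'\setminus W}\Big(1-\frac{r_i(x)}{r_i(x')}\Big)_+ .$$

**Proof.** Let $w$ and $w'$ be the weights of the two states and set $\tilde w=(\mu'/\mu)w'$, so that $\tilde w_i\in[1/4,3/2]$. On the index set $B\cup W$, conditions (2) and (3) give $\|w-\tilde w\|\le3/2$. For $i\in B\cup W$, let

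$$\rho_i=\frac{r_i(x')}{r_i(x)},\qquad X_i=\sqrt{\tilde w_i/\rho_i}-\sqrt{w_i\rho_i},\qquad Y_i=\sqrt{w_i}-\sqrt{\tilde w_i}.$$

Because $\sqrt{w_i}+\sqrt{\tilde w_i}\ge1$, we have $\|Y\|^2\le9/4$. Evaluating $c^T(x'-x)/\mu$ by (5) at each of the two states yields

$$\sum_{i\in B\cup W}w_i(\rho_i-1)=\sum_{i\in B\cup W'}\tilde w_i\Big(1-\frac{r_i(x)}{r_i(x')}\Big).$$

Since $X_i^2-Y_i^2=w_i(\rho_i-1)-\tilde w_i(1-1/\rho_i)$, it follows that $\|X\|^2\le9/4+3R/2$. If $\rho_i\le1$, then $0\le\sqrt{w_i}(1-\sqrt{\rho_i})\le X_i+Y_i$, and hence

$$(1-\rho_i)^2\le8w_i(1-\sqrt{\rho_i})^2\le16(X_i^2+Y_i^2).$$

Summing over these $i$ proves the claim. □

## 3 Lower Bound

We now make the example precise. Fix $N=2^{30}$ and an integer $J\ge2$, and for $k\ge0$ let

$$\nu_k=1+\lfloor k/N\rfloor,\qquad \delta_k=2^{-k-1}/\nu_k .$$

We call the interval $(2^{-k-1},2^{-k}]$ *block $k$* and define

$$\begin{aligned}\mathcal F&=\{0\}\cup\{2^{-k}:0\le k\le2J\},\\ \mathcal G&=\{0,\,2^{-2J}\}\cup\{2^{-k}-j\delta_k:\ 0\le k<2J,\ 0\le j<\nu_k\}.\end{aligned}$$

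The elements of $\mathcal G$ are called *nodes*. Each block $k<2J$ contains $\nu_k$ equally spaced nodes.

The problem has $n=N+2$ nonnegative variables and the equality constraints $x_1=\dots=x_N$. Using (4), we parametrize the solutions of these equations bijectively by

$$x=(a,\dots,a,f_1,g_1),\qquad (a,u,v)\in\mathbb R^3.$$

The objective vector is $c=(3/N,\dots,3/N,2,1)$, so that $c^Tx=v+2$. The system $Px\ge q$ consists of

$$f_t\ge0\quad(t\in\mathcal F\setminus\{1\}),\qquad g_t\ge0\quad(t\in\mathcal G\setminus\{1\}). \tag{8}$$

Thus $\ell=\mathcal O(J^2)$, and the two constraints with $t=1$ are always present. We call a node $t$ present if $g_t\ge0$ is present. The point $(a,u,v)=0$ is feasible, and the single inequality $g_0=v\ge0$ certifies that it is optimal.

We start from $\mu^1=1$ and $x^1_j=1/c_j$, which satisfies (2) with $y=0$ and $w=e$. At this point $a=N/3$ and $u=2a-1/2$. For $t\in[0,1]$,

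$$f_t-f_1=(1-t)(2a-1-t)\ge0,\qquad g_t-g_1=(1-t)(2u-a-ta)\ge0.$$

Hence, all residuals are at least $1/2$ and Assumption 1 holds. This is also an admissible start for the algorithm in [6] with any threshold parameter $\tau\ge2$.

### 3.1 Main Results

**Theorem 2** *Let $J$ be sufficiently large and $\epsilon\le2^{-4J}$, and consider the above problem.*

(a) *Every deletion-free $\epsilon$-run adds $g_t\ge0$ for every node $t\in[2^{-J},1)$. In particular, it makes at least $J^2/(2N)$ additions.*

(b) *Every $\epsilon$-trajectory has $\Omega(J^2)$ predictor steps.*

**Proof of Theorem 1(a).** Let $n_0=N+2$ and $J=\lfloor\frac14\log_2(1/\epsilon)\rfloor$. Take the direct sum of $\lfloor n/n_0\rfloor$ copies of the problem. Give each remaining variable cost 1, initial value 1, and only its sign constraint. Conditions (2) and (3) are inherited by each copy, so a deletion-free $\epsilon$-run restricts to such a run on each copy. Now apply Theorem 2(a). □

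To prove Theorem 2, we associate with every feasible point with $a>0$ the quantities

$$\theta=u/a,\qquad \hat\theta=\min\{\theta,1\},\qquad h=v/a-\theta^2,$$

and the scaled residuals

$$\phi_t=f_t/a=t^2/a-2t+\theta,\qquad \gamma_t=g_t/a=(t-\theta)^2+h. \tag{9}$$

Note that $\theta\ge0$ because $f_0=u$. The point has *level* $k$ if $\hat\theta$ lies in block $k$. In Lemmas 3.1–3.4, we fix $0\le k<J$ and abbreviate

$$\sigma=2^{-k},\qquad\nu=\nu_k,\qquad\delta=\delta_k=\frac{\sigma}{2\nu},\qquad M=\frac{N\nu^2}8=\frac{N\sigma^2}{32\,\delta^2}.$$

#### 3.1.1 Estimates for a Single State

**Lemma 3.1** *The nodes have the following properties.*

(a) *Consecutive nodes are at most $\delta$ apart in $[0,\sigma]$, at least $\delta/4$ apart in $[\sigma/4,1]$, and at least $\delta/8$ apart in $[\sigma/8,1]$.*

(b) $N+|\{t\in\mathcal G:t>64\sigma\}|\ge M$.

(c) *For every $z\in[0,\sigma]$, we have $\displaystyle\sum_{t\in\mathcal G}\frac{t}{(t-z)^2+\delta^2}\le\frac{36\sigma}{\delta^2}$.*

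**Proof.** Part (a) holds because $\delta_j$ decreases in $j$, $\nu_{k+2}\le2\nu$, and the last gap satisfies $2^{-2J}\le2^{-2k-1}\le\delta$.

For (b), the blocks before $k$ contain at least $N\nu(\nu-1)/2$ nodes, of which at most $6\nu$ lie in $(\sigma,64\sigma]$. Moreover, $N+N\nu(\nu-1)/2-6\nu\ge N\nu^2/4-6\nu\ge M$.

For (c), let $U\subseteq[0,2\sigma]$ be an interval of length at most $\delta$, and let $\lambda_j$ be the length of its intersection with block $j$. The nodes in this intersection sum to at most $2^{-j}(1+\lambda_j/\delta_j)=2^{-j}+2\nu_j\lambda_j$. Only blocks $j\ge k-1$ occur, and $\nu_{k+i}\le\nu+i$ for $i\ge0$. The nodes in $U$ therefore sum to at most

$$4\sigma+2\nu\delta+2\sum_{i\ge1}i\,2^{-k-i-1}=7\sigma .$$

Grouping the nodes $t\le2\sigma$ by their distance from $z$, we see that they contribute at most

$$2\sum_{j\ge0}\frac{7\sigma}{(1+j^2)\delta^2}\le\frac{35\sigma}{\delta^2}.$$

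A node $t>2\sigma$ contributes at most $4/t$, and its block has at most $\nu$ nodes. Together, these nodes contribute at most $4\nu/\sigma\le\sigma/\delta^2$. □

**Lemma 3.2** *Consider a feasible point with $a>0$ and $\hat\theta\le\sigma$.*

(a) *Every node satisfies $\gamma_t\ge(t-\hat\theta)^2-\delta^2$. If $\theta\le1$, then $h\ge-\delta^2$.*

(b) *If $t\in\mathcal F$ and $t\ge4\sigma$, then $a\le\sigma$ and $f_t\ge t^2/2$.*

**Proof.** If $\theta\le1$, some node $t$ is within $\delta$ of $\theta$, and $\gamma_t\ge0$ gives $h\ge-\delta^2$. If $\theta>1$, then $\gamma_t=\gamma_1+(1-t)(2\theta-1-t)\ge(1-t)^2$ for all nodes. This proves (a).

In (b) we have $\sigma<1$, so $\theta\le\sigma$. The inequality $f_\sigma\ge0$ gives $\sigma^2\ge a(2\sigma-\theta)\ge a\sigma$. Then $f_t\ge t^2-2t\sigma\ge t^2/2$. □

We can now show that the old inequalities press the iterate against both families in (8).

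**Lemma 3.3** *Consider a state with $\hat\theta\le\sigma$ in which all nodes $t>\sigma$ are present. Then there are $t_F\in\mathcal F\cap(0,2\sigma]$ and a present node $t_G$ such that*

$$\phi_{t_F}\le\delta/32,\qquad h\le\gamma_{t_G}\le\delta^2/512 .$$

**Proof.** Denote the weights in (2) of the present constraints $f_t\ge0$ and $g_t\ge0$ by $\alpha_t$ and $\beta_t$. Let $w_0\ge N/2$ be the total weight of the $N$ copies of $a\ge0$. All sums in this proof extend over present constraints. Because the objective depends only on $v$, the $a$- and $u$-components of (2), multiplied by $a/\mu$, read

$$\sum_{t\in\mathcal F}\frac{2t\alpha_t}{\phi_t}=w_0+\sum_{t\in\mathcal G}\frac{\beta_tt^2}{\gamma_t}, \tag{10a}$$

$$\sum_{t\in\mathcal G}\frac{2t\beta_t}{\gamma_t}=\sum_{t\in\mathcal F}\frac{\alpha_t}{\phi_t}. \tag{10b}$$

We use induction on $k$. If $k=0$, there are no nodes $t>\sigma$. If $k\ge1$, the state also satisfies the hypotheses for $k-1$, so $h\le\delta_{k-1}^2\le\sigma^2$. In both cases, $\gamma_t\le2t^2$ for all nodes $t>\sigma$. By Lemma 3.1(b), the right-hand side of (10a) is at least $M/4$.

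By Lemma 3.2(b), a term on the left with $t\ge4\sigma$ is at most $6\sigma/t$, and these terms sum to at most 3. Hence,

$$\sum_{t\in\mathcal F,\ 0<t\le2\sigma}\frac{2t\alpha_t}{\phi_t}\ge\frac M8. \tag{11}$$

The numerators in (11) sum to at most $12\sigma$. One of the denominators is therefore at most $96\sigma/M\le1536\,\delta/N\le\delta/32$, which gives $t_F$.

Next, (11) shows that the right-hand side of (10b) is at least $M/(32\sigma)$. Let $t_G$ be a present node with smallest value $\gamma_{t_G}>0$. By Lemma 3.2(a), every present node satisfies

$$(t-\hat\theta)^2+\delta^2\le\gamma_t+2\delta^2\le\gamma_t\big(1+2\delta^2/\gamma_{t_G}\big).$$

Together with (10b) and Lemma 3.1(c), this yields

$$\frac{N\sigma}{3072\,\delta^2}=\frac M{96\sigma}\le\sum_{t\in\mathcal G}\frac t{\gamma_t}\le\Big(1+\frac{2\delta^2}{\gamma_{t_G}}\Big)\frac{36\sigma}{\delta^2}.$$

Since $N\ge3072\cdot36\cdot1025$, we obtain $\gamma_{t_G}\le\delta^2/512$. The bound $h\le\gamma_{t_G}$ follows from (9). □

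#### 3.1.2 Estimates for Consecutive States

A method might try to jump over a node by adding many other inequalities at once. The next lemma rules this out. The reason is that almost all inequalities still available become tighter during such a jump, so they do not contribute to $R$ in Lemma 2.1. Primes denote quantities at the later state.

**Lemma 3.4** *Consider two consecutive states of a deletion-free run. Suppose that the first has level $k$ and that all nodes $t\ge\theta$ are present in it. Let $t_0$ be the largest node with $t_0\le\theta$. If $\theta'\le t_0$, then $\theta-\theta'<\delta/16$.*

**Proof.** Suppose that $\Delta:=\theta-\theta'\ge\delta/16$, and let $\xi=\min\{\Delta,\sigma\}\ge\delta/16$. Note that $\sigma/2\le t_0\le\sigma$ and $\theta>\sigma/2$. Both states satisfy the hypotheses of Lemmas 3.2 and 3.3 for $k$.

*Step 1: The variable $a$ decreases.* Let $t=t_F$ be given by Lemma 3.3 for the first state. From $\phi'_t\ge0$ and $\phi_t\le\Delta/2$, we get $t^2/a'\ge t^2/a+\Delta/2$. Also $t^2/a=2t-\theta+\phi_t\le4\sigma$. Thus

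$$a/a'\ge1+\Delta/(8\sigma). \tag{12}$$

*Step 2: Few new nodes contribute to $R$.* By (9), there is a number $t^*$ such that

$$\gamma'_t-\gamma_t=2\Delta(t-t^*)\quad\text{for all } t. \tag{13}$$

Let $\zeta=\min\{t_0,\Delta\}$, so that $\delta/16\le\zeta\le\xi$ and $0\le t_0-\theta'\le\zeta$. Using $\gamma_{t_0}\ge0$ and Lemma 3.3 for the second state, we find

$$2\Delta(t_0-t^*)\le\gamma'_{t_0}=(t_0-\theta')^2+h'\le\Delta\zeta+\delta^2/512\le\tfrac32\Delta\zeta .$$

Hence, $t^*\ge t_0-3\zeta/4\ge\sigma/8$.

Nodes $t\le t^*$ satisfy $g'_t\le g_t$ by (12) and (13), and nodes $t>t_0$ are already present. Only nodes in $(t^*,t_0]$ can therefore contribute to $R$, each by at most 1. By Lemma 3.1(a), there are at most $1+8\xi/\delta\le24\xi/\delta$ of them.

*Step 3: The family $\mathcal F$ contributes at most 5.* Since $u-u'\ge\theta(a-a')\ge0$, we have

$$f'_t-f_t\le(2t-\theta)(a-a').$$

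This is nonpositive for $t\le\sigma/4$. The values $t\in\{\sigma/2,\sigma,2\sigma\}$ contribute at most 3. For $t\ge4\sigma$, Lemma 3.2(b) gives $(f'_t-f_t)/f'_t\le4\sigma/t$, and these bounds sum to at most 2. Altogether,

$$R\le5+24\xi/\delta. \tag{14}$$

*Step 4: Many old residuals decrease.* Every node $t>64\sigma$ is present in the first state. It satisfies $\gamma_t\ge t^2/2$ by Lemma 3.2(a), and $\gamma'_t\le\gamma_t+2\Delta t$ by (13). With (12),

$$\frac{g'_t}{g_t}\le\frac{1+\Delta/(16\sigma)}{1+\Delta/(8\sigma)}=1-\frac\Delta{16\sigma+2\Delta}\le1-\frac\xi{18\sigma}.$$

The same bound holds for $a'/a$, which is the residual ratio of $N$ sign constraints. By Lemma 3.1(b), it holds for at least $M$ present constraints. Lemma 2.1 and (14) now imply

$$\frac N{10368}\Big(\frac\xi\delta\Big)^2=\frac{M\xi^2}{324\,\sigma^2}\le192+576\,\frac\xi\delta\le58368\Big(\frac\xi\delta\Big)^2,$$

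where the last step uses $\xi/\delta\ge1/16$. This is false for $N=2^{30}$. □

#### 3.1.3 Proof of Theorem 2

We first show that every state of a deletion-free run has the following property:

$$\text{all nodes } t\ge\max\{\theta,2^{-J}\}\text{ are present.} \tag{15}$$

This holds initially because $\theta>1$. Once it holds at a state with $\theta\le2^{-J}$, it holds at all later states.

It remains to consider a state of level $k<J$ that satisfies (15). Suppose that a node $t\ge\theta'$ is absent from the next state. Then it is also absent from the current state, so $\theta'\le t<\theta$. Lemma 3.4 gives $\theta-t<\delta/16$, and in particular $t>\sigma/4$.

The node $t_G$ that Lemma 3.3 provides for the current state is present, so it differs from $t$. By Lemma 3.1(a), $|t_G-t|\ge\delta/4$, and thus $|t_G-\theta|\ge3\delta/16$. Feasibility gives $\gamma_t\ge0$, so

$$\gamma_{t_G}\ge\gamma_{t_G}-\gamma_t=(t_G-\theta)^2-(t-\theta)^2\ge\delta^2/32 .$$

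This contradicts Lemma 3.3 and proves (15).

*Part (a).* Consider a state of level $k<J$ in the run. By (15), Lemma 3.3 applies. Since $\phi_t=(t-a)^2/a+\theta-a$, we get $a\ge\theta-\delta/32\ge\sigma/4$. The inequality $\gamma_{\sigma/2}\ge0$ gives $v/a\ge\sigma\theta-\sigma^2/4\ge\sigma^2/4$. Thus $v\ge2^{-3J}/16$.

At the final state, however, (6) applied to the optimal point gives $v\le\frac32(n+\ell)2^{-4J}$. Because $\ell=\mathcal O(J^2)$, this is less than $2^{-3J}/16$ for large $J$. The final state therefore has $\theta\le2^{-J}$. By (15), all nodes in $[2^{-J},1)$ have been added, and their number is

$$\sum_{k<J}\nu_k\ge\sum_{k<J}\frac{k+1}N\ge\frac{J^2}{2N}.$$

*Part (b).* Merge consecutive corrections, and say that a move *passes* the node $t$ if $\theta'<t\le\theta$ at its endpoints. By Section 2.1, property (15) holds at every point of the trajectory. We count passed nodes in the blocks $3N\le k<J$, where $\nu_k\ge4$. There are $\Omega(J^2)$ such nodes, and the proof of (a) shows that all are passed.

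A correction passes at most one of them, by Lemmas 3.4 and 3.1(a).

Suppose that a predictor step passes four nodes of one such block $k$. It then contains three states of level $k$ whose values of $\theta$ are equally spaced at distance $3\delta/2$. The map $(a,u,v)\mapsto(u/a,v/a)$ takes segments to segments, so $v/a$ is an affine function of $\theta$ along the step. Hence, the value of $h$ at the middle state exceeds the average of the two outer values by $9\delta^2/4$. This is impossible, because $-\delta^2\le h\le\delta^2/512$ at all three states by Lemmas 3.2 and 3.3.

A predictor step thus passes at most three nodes of each block under consideration. It cannot pass all nodes of any of them, so it passes at most six nodes in total. A trajectory with $p$ predictor steps passes at most $7p+1$ of the nodes, and $p=\Omega(J^2)$ follows. □

## 4 Matching Upper Bound

We return to a general problem (1) that satisfies Assumption 1. We identify $\{x:Ax=b\}$ with $\mathbb R^d$ and set $D=d+1$. The case $d=0$ needs no additions, so let $d\ge1$.

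The run is constructed in phases. At the start of a phase, let $V\subseteq I$ be the set of inequalities retained from earlier phases, and let $\vartheta=n+|V|$. For $\eta>0$ and $S\subseteq I\setminus V$, define

$$\Phi_\eta(x)=\eta\,c^Tx-\sum_{i\in B\cup V}\log r_i(x),\qquad\Phi_{\eta,S}(x)=\Phi_\eta(x)-\sum_{i\in S}\log r_i(x),$$

with value $+\infty$ outside their domains. By Assumption 1, the domains are nonempty and $c=A^Ty+s$ for some $y$ and $s>0$. These functions are therefore strictly convex with compact sublevel sets. The minimizer $x(\eta,S)$ of $\Phi_{\eta,S}$ satisfies (2) with $W=V\cup S$, $\mu=1/\eta$ and $w=e$.

### 4.1 Analysis of a Single Phase

The next proof confines the centers by a small preselected set of inequalities, in the manner of quantitative Helly theorems [3]. It then applies the potential and determinant argument known from analytic center cutting-plane methods [8, 11]. The confinement makes the resulting bound independent of the data.

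**Lemma 4.1** *There is an absolute constant $C_1$ with the following property. Let $T\ge C_1D^3\log D$ be an integer, $\lambda=\frac1{20}\min\{1,\sqrt{T/\vartheta}\}$, and $\eta_0>0$. Then there is a set $S_0\subseteq I\setminus V$ with $|S_0|\le D^2$ for which no sequences*

$$\eta_0\le\eta_1\le\dots\le\eta_T\le(1+\lambda)\eta_0,\qquad S_j=S_{j-1}\cup\{i_j\}\subseteq I\setminus V$$

*satisfy $r_{i_j}(x(\eta_j,S_{j-1}))\le0$ for all $j=1,\dots,T$.*

**Proof.** Let $x_K$ minimize $\Phi_{\eta_0}$ over $K$, and write $\Phi=\Phi_{\eta_0}-\Phi_{\eta_0}(x_K)$.

*Step 1: Preselection.* The set $Q=\{x\in K:\Phi(x)\le8T\}$ is compact and convex with nonempty interior. Choose a simplex of maximum volume in $Q$, with vertices $y_1,\dots,y_D$, centroid $\bar x$, and barycentric coordinate functions $\beta_1,\dots,\beta_D$. Maximality gives $\beta_k\le1$ on $Q$. All residuals are positive at $\bar x$.

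Each of the $D+1$ convex sets $\{\Phi\le8T,\ \beta_k\ge2\}$ and $\{\Phi\le-1\}$ is disjoint from $K$, although its points satisfy the constraints in $B\cup V$. By Helly's theorem, each is excluded by at most $d$ inequalities from $I\setminus V$. Let $S_0$ collect these inequalities, so that $|S_0|\le(D+1)d\le D^2$.

Let $K_0$ be the polyhedron defined by $S_0$, and let $\Omega=\{x\in K_0:\Phi(x)\le8T\}\supseteq Q$. Then $\Phi\ge-1$ on $K_0$ and $\beta_k\le2$ on $\Omega$. Since $r_i(y_k)\ge0$,

$$r_i(x)=\sum_k\beta_k(x)r_i(y_k)\le2D\,r_i(\bar x)\qquad(x\in\Omega,\ i\in I). \tag{16}$$

*Step 2: Variation of the objective.* We claim that if $x,x'\in K_0$ and $\Phi(x),\Phi(x')\le E$ with $E\ge T$, then

$$\lambda\eta_0\,|c^T(x-x')|\le E/2. \tag{17}$$

For $i\in B\cup V$, set $u_i=\log(r_i(x')/r_i(x))$ and $z_i=\log\cosh(u_i/2)$. Then

$$\sum_iz_i=\frac{\Phi(x)+\Phi(x')}2-\Phi\Big(\frac{x+x'}2\Big)\le2E.$$

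Moreover, $|u_i|/2=z_i+\log\big(1+\sqrt{1-\exp(-2z_i)}\big)\le z_i+\sqrt{2z_i}$. By the Cauchy–Schwarz inequality,

$$\eta_0|c^T(x-x')|\le|\Phi(x)-\Phi(x')|+\sum_i|u_i|\le6E+4\sqrt{\vartheta E},$$

and (17) follows from the choice of $\lambda$.

*Step 3: Confinement.* Let $\eta\in[\eta_0,(1+\lambda)\eta_0]$ and $S\supseteq S_0$ with $|S|\le2T$. Let $x=x(\eta,S)$, and let $H$ be the Hessian of $\Phi_{\eta,S}$ at $x$. We show that

$$x+z\in\Omega\quad\text{whenever }\|z\|_H\le1/2. \tag{18}$$

Convexity and stationarity give

$$\Phi_\eta(x)-\Phi_\eta(x_K)\le\sum_{i\in S}\Big(1-\frac{r_i(x_K)}{r_i(x)}\Big)\le2T.$$

The relative changes $\pi_i$ of the present residuals under the step $z$ satisfy $\sum\pi_i^2\le1/4$, so $x+z\in K_0$. By stationarity, $\Phi_{\eta,S}$ increases by $\sum(\pi_i-\log(1+\pi_i))\le1/4$. Hence, $\Phi_\eta$ increases by at most $1/4+|S|/2\le2T$, and $\Phi_\eta(x+z)\le\Phi_\eta(x_K)+4T$. If $E:=\Phi(x+z)\ge T$, then (17) yields $E\le4T+E/2$. Thus $E\le8T$, which proves (18).

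*Step 4: Growth of the Hessian.* Suppose that sequences as in the lemma exist. The indices $i_j$ are distinct and lie outside $S_0$, because present inequalities hold strictly. Let $H_j$ be the Hessian of $\Phi_{\eta_j,S_{j-1}}$ at $x_j=x(\eta_j,S_{j-1})$, and define

$$p_j=\frac{\nabla r_{i_j}}{r_{i_j}(\bar x)},\qquad G_0=\frac1D\sum_k\nabla\beta_k\nabla\beta_k^T\succ0,\qquad G_j=G_{j-1}+p_jp_j^T .$$

On $\Omega$, each $\beta_k$ takes values in $[1-2d,2]$. By (18), $\|\nabla\beta_k\|_{H_j^{-1}}\le2D$, so $G_0\preceq4D^2H_j$. By (16), also $G_{j-1}-G_0\preceq4D^2H_j$. With $s_j=p_j^TG_{j-1}^{-1}p_j>0$, we obtain

$$\|p_j\|^2_{H_j^{-1}}\le8D^2s_j. \tag{19}$$

Each $p_j$ is a combination of the $\nabla\beta_k$ with nonnegative coefficients that sum to $D$. Hence, $p_jp_j^T\preceq D^3G_0$, and

$$\prod_{j=1}^T(1+s_j)=\frac{\det G_T}{\det G_0}\le(1+TD^3)^d.$$

By convexity of $z\mapsto\log(1+\exp z)$, the geometric mean $\bar s$ of the $s_j$ satisfies

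$$\bar s\le(1+TD^3)^{d/T}-1. \tag{20}$$

*Step 5: The potential.* Define

$$\Psi(\eta,S)=\min_x\Phi_{\eta,S}(x)-\Phi_{\eta,S}(\bar x)\le0.$$

By (16) and (18), $\Psi(\eta_0,S_0)\ge-1-8T-D^2\log(2D)\ge-9T$.

Raising $\eta$ from $\eta_{j-1}$ to $\eta_j$ with $S=S_{j-1}$ lowers $\Psi$ by at most $(\eta_j-\eta_{j-1})|c^T(x_j-\bar x)|$. By (17) with $E=8T$, these losses total at most $4T$.

Now consider adding $i_j$. At a point of the new domain with $H_j$-distance $\rho$ from $x_j$, the ratio $r_{i_j}/r_{i_j}(\bar x)$ is at most $\rho\|p_j\|_{H_j^{-1}}$. By (7), the elementary bound $\exp\rho\ge\rho(1+\rho)$, and (19), the addition raises $\Psi$ by at least

$$\inf_{\rho>0}\Big\{\rho-\log(1+\rho)-\log\big(\rho\|p_j\|_{H_j^{-1}}\big)\Big\}\ge-\tfrac12\log(8D^2s_j).$$

Summing all changes gives $0\ge-13T-\frac T2\log(8D^2\bar s)$, that is, $8D^2\bar s\ge\exp(-26)$. However, (20) and $T\ge C_1D^3\log D$ imply $D^2\bar s=\mathcal O((\log C_1)/C_1)$ uniformly in $D\ge2$. This is a contradiction for large $C_1$. □

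### 4.2 Construction of the Run

**Algorithm 1 (Path-Following with Preselection)** *Let problem (1) and an initial state be given.*

**Step 1 (Initialization):** *Set $T=\lceil C_1(n+1)^3\log(n+1)\rceil$, $W=\emptyset$ and $\mu=\mu^1$. Record the initial state.*

**Step 2 (New Phase):** *Set $V=W$ in the deletion-free version, and $V=\emptyset$ in the version with deletions. Let $\eta_0=1/\mu$, take $\lambda$ and $S_0$ from Lemma 4.1, and set $W=V\cup S_0$ and $\bar\mu=\mu/(1+\lambda)$.*

**Step 3 (Augmentation):** *Let $x=x(1/\mu,W\setminus V)$. If $r_i(x)\le0$ for some $i\in I$, add one such $i$ to $W$ and repeat this step. Otherwise record the state $(W,\mu,x)$.*

**Step 4 (Termination/Reiteration):** *If $\mu\le\epsilon\mu^1$, stop. If $\mu=\bar\mu$, go to Step 2. Otherwise replace $\mu$ by $\max\{\bar\mu,\,(1-1/(2\sqrt{n+|W|}))\mu\}$ and go to Step 3.*

**Proof of Theorem 1(b) and (c).** The recorded states satisfy (3). By Lemma 4.1, each phase makes fewer than $D^2+T\le2T$ additions.

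In the deletion-free version, phase $j$ has $\vartheta\le n+2T(j-1)\le2Tj$, so $\lambda\ge1/(20\sqrt{2j})$. The first $j$ completed phases therefore reduce $\log\mu$ by $\Omega(\sqrt j)$, and the algorithm stops after $\mathcal O(\log^2(1/\epsilon))$ phases.

With deletions, every phase has $\vartheta=n\le T$ and $\lambda=1/20$, so $\mathcal O(\log(1/\epsilon))$ phases suffice. Since $T=\mathcal O(n^3\log n)$, both claims follow. □

## 5 Concluding Remarks

For a fixed, sufficiently large number of variables, feasible short-step path-following without deletion needs $\Theta(\log^2(1/\epsilon))$ additions in the worst case. The second logarithm is caused by inequalities that were once necessary and later distort the central path, and it disappears if they may be deleted. In particular, no choice of threshold or selection rule can guarantee the condition $l=\mathcal O(\sqrt n)$ considered in [6]. By Theorem 2(b), no such rule yields a linear rate of convergence that depends on $n$ alone.

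The results have several limitations. The lower bound is asymptotic, and its constants are very large. It does not apply to methods that reweight inequalities, use wide neighborhoods, or are centered and feasible only at widely spaced values of $\mu$. The preselection in Algorithm 1 uses the full feasible set, so that algorithm establishes sharpness of the count but is not proposed as a fast method.

Two questions remain open. The dependence on the number of variables lies between $n$ and $n^3\log n$. Also, our example uses three dimensions to turn old inequalities into pressure on new ones, and we do not know whether $\mathcal O(\log(1/\epsilon))$ additions always suffice for two-dimensional feasible sets and fixed $n$.
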